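# Finding Planted Partitions in Corrupted Random Graphs with Arbitrary Degree Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan and Lanka showed that a partition planted in a random graph with given expected degrees can be recovered from the graph alone, up to $O(n/d^{0.97})$ vertices, where $d$ is the average degree. We strengthen their theorem in three ways. The error becomes exponentially small in the degrees, with the optimal exponent. The upper and lower bounds on individual vertex weights are removed. Finally, an adversary who has seen the graph may insert and delete edges, at a cost in accuracy that is only linear in the number of changes. The algorithm is deterministic and runs in polynomial time. It handles every matrix of densities with pairwise linearly independent rows, including singular matrices and matrices with zero entries. Under a tail condition satisfied by all power laws of exponent greater than two, a variant also withstands arbitrary rewiring of a linear number of vertices. We prove matching lower bounds, and we show that a constant fraction of edge changes can be tolerated when the number of classes is given, but not from the graph alone.

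**Key words.** random graphs, planted partitions, degree-corrected block model, robust algorithms

**AMS subject classification.** 05C80, 05C85

## 1. Introduction

Planted partition models are a standard test for clustering algorithms. The simplest ones differ from observed networks in two respects: their degrees are nearly uniform, and every edge obeys the model. The first objection led Coja-Oghlan and Lanka [11] to an algorithm for sparse graphs with heavy-tailed degrees. It is told nothing about the model, not even whether to look for a coloring, a small cut, or some other pattern. The second objection led to robust algorithms, which receive a random graph after an adversary has altered it.

The two difficulties interact. Robust algorithms commonly treat a large degree as a sign of tampering. With heavy tails, however, the vertices of large degree may carry most of the information, so discarding them sacrifices accuracy. In this paper we obtain robustness and the optimal error exponent simultaneously, in a setting more general than that of [11].

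### 1.1. The random graph model and the main result

We use the model $G_n(\Phi,w,\mathcal V)$ of [11]. Its data are a partition $\mathcal V=(V_1,\dots,V_k)$ of $V=\{1,\dots,n\}$ with $k\ge2$, positive weights $w_u$, and a symmetric nonnegative $k\times k$ matrix $\Phi=(\phi_{ij})$. Write $\psi(u)$ for the class of $u$. For any vector $x$ indexed by $V$ put $x(S)=\sum_{u\in S}x_u$, and let $\bar w=w(V)/n$. Each pair $\{u,v\}$, loops included, is an edge independently with probability
$$p_{uv}=\phi_{\psi(u)\psi(v)}\,w_uw_v/w(V).$$
Let $\lambda_u=\sum_vp_{uv}$ be the expected degree of $u$, and put $m=\lambda(V)$ and $\bar\lambda=m/n$.

If an algorithm outputs classes $U_1,U_2,\dots$ (possibly empty), its set of *misclassified* vertices is $M=\bigcup_{i\le k}(V_i\setminus U_i)$. Upper bounds on $M$ refer to a suitable numbering of the output classes, and lower bounds to every numbering.

Theorem 1 of [11] achieves $|M|=O(n/\bar\lambda^{0.97})$ under the following conditions, where $\varepsilon,\delta>0$ are fixed and $D$ is a large constant.

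- **C0.** $p_{uv}\le1$ for all $u,v$.
- **C1.** No two rows of $\Phi$ are linearly dependent.
- **C2.** $\max_uw_u\le n^{1-\varepsilon}$.
- **C3.** $\min_uw_u\ge\varepsilon\bar w$.
- **C4.** $\bar w\ge D$.
- **C5.** $\min_i|V_i|\ge\delta n$.

We discard C2, C3 and C5, keeping only the following consequence of C3 and C5 (with a new value of $\delta$).

- **C5′.** $\min_iw(V_i)\ge\delta\,w(V)$.

The *profile* of class $i$ is the probability vector $\pi_i$ with entries
$$\pi_{il}=\phi_{il}\,w(V_l)\Big/\sum_j\phi_{ij}\,w(V_j).$$
A vertex $u\in V_i$ has $\lambda_u\pi_{il}$ neighbors in $V_l$ on average. Define
$$I=\min_{i\ne j}\Big(1-\inf_{0<s<1}\sum_l\pi_{il}^{1-s}\pi_{jl}^{s}\Big),\qquad \mathcal E_\gamma=\sum_{u\in V}\exp\big(-(1-\gamma)I\lambda_u\big).$$
Thus $I$ is the least Chernoff–Hellinger divergence [1] between two profiles. For a symmetric planted $k$-coloring with classes of equal weight, for instance, $I=1/(k-1)$.

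A graph $H$ on $V$ is a *$(z,b)$-corruption* of $G$ if there is a set $Z$ of at most $z$ vertices such that $G-Z$ and $H-Z$ differ in at most $b$ edges. Our algorithms are never told $z$ or $b$.

**Theorem 1.** *For each $\gamma\in(0,1)$ there is a deterministic polynomial time algorithm $\mathcal A$ with the following property. For all $\Phi$ and $\delta>0$ there are constants $C,D$, and for each $\alpha>0$ there is $n_0$, such that whenever $n>n_0$ and C0, C1, C4, C5′ hold, $G=G_n(\Phi,w,\mathcal V)$ satisfies both statements below with probability at least $1-\alpha$.*

1. *For every $b\le n\bar w/\ln\bar w$ and every $(0,b)$-corruption $H$ of $G$, the algorithm, given only $H$, outputs $k$ classes with*
$$\sum_{u\in M}(1+\lambda_u)\le C\Big(b+\mathcal E_\gamma+\sqrt{\mathcal E_\gamma/\alpha}\Big).\tag{1}$$
2. *If the algorithm is also given $k$, then (1) holds with no restriction on $b$.*

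The left side of (1) controls both the number and the total expected degree of the misclassified vertices. In particular, if $\mathcal E_\gamma\to0$, then recovery is exact with probability tending to one, even after $\min_u\lambda_u/C$ changes.

A corrupted vertex may acquire $n-1$ false edges, so Theorem 1 says little about $z>0$. For that case we assume that the very largest degrees carry a small share of the total.

- **C6.** The vertices with $\lambda_u>K\bar\lambda$ have total expected degree at most $\tau m$.

For any fixed $\tau$, this holds with a constant $K$ if $\sum_u(w_u/\bar w)^{1+a}=O(n)$ for some $a>0$. It therefore holds for power laws of any exponent greater than two.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a deterministic polynomial time algorithm $\mathcal B$ with the following property. For all $\Phi$ and $\delta>0$ there is $\tau>0$, for each integer $K\ge1/\tau$ there are $C,D$, and for each $\alpha>0$ there is $n_0$, such that the following holds with probability at least $1-\alpha$ whenever $n>n_0$ and C0, C1, C4, C5′, C6 are satisfied. For all $z,b$ and every $(z,b)$-corruption $H$ of $G$, the output of $\mathcal B$ on input $(H,k,K)$ obeys*
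$$\sum_{u\in M}\big(1+\min\{\lambda_u,\bar\lambda\}\big)\le C\Big(z\bar\lambda+b+\mathcal E_\gamma+\sqrt{\mathcal E_\gamma/\alpha}\Big).\tag{2}$$

**Corollary 3.** *Suppose that C3 holds as well, and let $C,D,n_0$ also depend on $\varepsilon$. Then in Theorem 1 (with $z=0$) and in Theorem 2,*
$$|M|\le\mathcal E_\gamma+C\,(z+b/\bar\lambda),\qquad\text{and}\qquad\mathcal E_\gamma\le n\,e^{-\Omega(\bar\lambda)}.$$

Already the case $z=b=0$ implies the theorem of [11], with an exponentially smaller error and without C2.

All three terms in Corollary 3 are necessary. Call an instance $(\Phi,\tilde w,\tilde{\mathcal V})$ *$\eta$-close* to $(\Phi,w,\mathcal V)$ if it satisfies C0, at most $\eta n$ vertices change class, and all ratios $\tilde\lambda_u/\lambda_u$ and $\tilde w(\tilde V_l)/w(V_l)$ lie in $[1-\eta,1+\eta]$. For small $\eta$, such an instance has exponent $I+O(\eta)$ and inherits C3–C5 with adjusted constants.

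**Theorem 4.** *For all $\Phi$ and $\gamma,\eta,\varepsilon,\delta>0$ there are $c>0$, $D$ and $n_0$ with the following property. Let $(\Phi,w,\mathcal V)$ satisfy C0–C5 with $n>n_0$, and let $z,b\ge0$ be integers. For every algorithm, even a randomized one with unlimited time, there are an $\eta$-close instance and an adversary producing $(z,b)$-corruptions for which*
$$\mathbf E|M|\ge c\min\Big\{n,\ \mathcal E_{-\gamma}+z+\big\lfloor b/(12\bar\lambda)\big\rfloor\Big\}.$$

The two parts of Theorem 1 cannot be merged either.

**Proposition 5.** *No algorithm satisfies part 1 of Theorem 1 with the range of $b$ enlarged to $b\le\eta n\bar w$, even if $\eta>0$ may depend on $\gamma,\delta,\Phi$.*

### 1.2. Related work

The model is now usually called the degree-corrected stochastic block model. Gulikers, Lelarge and Massoulié [19] relaxed C3 and misclassify $o(n)$ vertices when the minimum degree is at least logarithmic. Gao, Ma, Zhang and Zhou [16] determined the minimax error exponent for assortative matrices, whose diagonal entries exceed all other entries. They attain it in polynomial time, given $k$ and under further conditions on the parameters. The vertex-by-vertex form of $\mathcal E_\gamma$ goes back to their work, and Dreveton et al. [15] obtain related rates in a richer model. Arts [6] gives a sufficient condition for exact recovery by the maximum profile likelihood estimator, in a Poisson variant with a positive matrix of full rank.

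For general matrices without degree correction, Abbe and Sandon [1, 2] found the exact recovery threshold, and Yun and Proutière [28] found the optimal exponent. See [24, 29] for recent algorithms. The results mentioned so far concern uncorrupted graphs.

Makarychev, Makarychev and Vijayaraghavan [25] studied adversarial edges in the assortative block model. The closest robust result to ours is that of Liu and Moitra [23]. They obtain the optimal exponent plus $O(z)$ errors when there is one edge probability inside the classes and a smaller one between them, both known. Ding et al. [14] improved the dependence on $k$. See also the recent preprint [20] on optimal robust community detection. Robust weak recovery is treated in [12, 13, 26], and convex relaxations for assortative models with outlier vertices in [8, 27], the latter with degree correction. The papers [14, 23] allow the ratio of the two probabilities to tend to one, [14] allows growing $k$, and [23] allows monotone changes. Like [11], we keep $\Phi$ fixed, and we do not cover those extensions.

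Several of our tools are borrowed. Guédon and Vershynin [18] applied the cut norm and Grothendieck's inequality to sparse block models, and cut norm approximations for irregular degrees appear in [3, 7]. Rounding by weighted medians is used in [10, 16]. Repeated local recoloring, analyzed through the sparsity of small sets, is the method of Alon and Kahale [4]. Reweighting or pruning vertices of high degree is familiar from [22, 12], and our Lemma 16 is a variant of matrix scaling. The lower bound on the exponent uses the customary reduction to a test about a single vertex, as in [1, 16].

To our knowledge, the new features are as follows.

- Relative to [11, 19], the exponent is optimal and individual weights are restricted only by C0.
- Relative to [6, 15, 16, 28], a single efficient algorithm covers every $\Phi$ satisfying C1 and all such weights, and it tolerates an adversary.
- Relative to [14, 23, 25, 27], robustness comes with the optimal exponent for unknown, not necessarily assortative $\Phi$ and heavy-tailed degrees.

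### 1.3. Organization of the paper

Section 2 collects the tools. Section 3 presents $\mathcal A$ and derives Theorem 1 from three properties of the uncorrupted graph, which are verified in section 4. Section 5 treats corrupted vertices, and section 6 proves the lower bounds.

## 2. Preliminaries and notation

Unless stated otherwise, *constants*, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma,\delta,\Phi$. We assume C0, C1, C4 and C5′, with $D$ and $n$ sufficiently large. Since $\mathcal E_\gamma$ increases with $\gamma$, we may assume in the upper bounds that $1/\gamma$ is an integer.

Let $A$ be the adjacency matrix of $G$, and let $P=(p_{uv})$. We identify $H$ with its adjacency matrix. Put $e(u,S)=\sum_{v\in S}A_{uv}$ and $d_u=e(u,V)$. These always refer to the uncorrupted graph. For a matrix $B$ let $s_B(S,T)=\sum_{u\in S,v\in T}B_{uv}$. By C0, $\lambda_u\le n$ and $m\le n^2$.

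For $x,a\ge0$ let $\Lambda(x\mid a)=x\ln(x/a)-x+a\ge0$, with $\Lambda(0\mid a)=a$ and $\Lambda(x\mid0)=\infty$ for $x>0$. For $x\in[0,\infty)^k$ let $\Lambda_i(x)=\sum_l\Lambda(x_l\mid\pi_{il})$. Since $\Lambda(\cdot\mid a)$ is the convex conjugate of $\theta\mapsto a(e^\theta-1)$,
$$\langle\theta,x\rangle\le\Lambda_i(x)+\sum_l\pi_{il}e^{\theta_l}-1\qquad\text{for all }\theta\in\mathbf R^k.\tag{3}$$

**Fact 6** (Chernoff bounds [21, Theorems 2.1 and 2.8]). *Let $X$ be a sum of independent Bernoulli variables with $\mathbf EX=a$. Then $\Pr[X\ge x]\le e^{-\Lambda(x\mid a)}$ for $x\ge a$, and $\Pr[X\le x]\le e^{-\Lambda(x\mid a)}$ for $0\le x\le a$. Consequently, for $t>0$,*
$$\Pr[\Lambda(X\mid a)\ge t]\le2e^{-t},\qquad\Pr[X\ge t]\le(ea/t)^t.$$

For a real matrix $N$ define the norms
$$\|N\|_\square=\max_{f,g\in[-1,1]^V}\sum_{u,v}N_{uv}f_ug_v,\qquad\|N\|_{\rm sdp}=\max\sum_{u,v}N_{uv}\langle f_u,g_v\rangle,$$
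where the second maximum is over Euclidean vectors $f_u,g_v$ of length at most one. Both norms are at most $\sum_{u,v}|N_{uv}|$.

**Fact 7** (Grothendieck's inequality; see [5]). *We have $\|N\|_\square\le\|N\|_{\rm sdp}\le2\|N\|_\square$. The norm $\|N\|_{\rm sdp}$ can be computed to any prescribed precision in deterministic polynomial time.*

**Fact 8** ([9]). *Given a finite metric space with nonnegative weights $\mu_u$ and an integer $\ell$, one can find in deterministic polynomial time a set $S$ of at most $\ell$ of its points that minimizes $\sum_u\mu_u\operatorname{dist}(u,S)$ up to an absolute constant factor.*

Let $h=\min_{i\ne j}\|\pi_i-\pi_j\|_1$.

**Fact 9.**

1. *We have $\lambda_u=r_{\psi(u)}w_u$ with $r_i=\Theta(1)$. Hence $\bar\lambda=\Theta(\bar w)$ and $\lambda(V_i)=\Omega(m)$.*
2. *There are numbers $\kappa_{ij}\ge0$, bounded by a constant $\kappa$, such that $p_{uv}=\kappa_{\psi(u)\psi(v)}\lambda_u\lambda_v/m$ and $\pi_{il}=\kappa_{il}\lambda(V_l)/m$. Every nonzero $\pi_{il}$ is $\Omega(1)$.*
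3. *We have $h\ge h_0$ for a constant $h_0>0$, and $h^2/8\le I\le1$.*

*Proof.* Put $r_i=\sum_l\phi_{il}w(V_l)/w(V)$ and $\kappa_{ij}=\phi_{ij}m/(r_ir_jw(V))$. By C1 no row of $\Phi$ vanishes, so the first two items follow from C5′.

The number $h$ is a continuous function of the shares $w(V_l)/w(V)$, which range over a compact set by C5′. By C1 it never vanishes. Finally, taking $s=1/2$ and applying Cauchy–Schwarz gives $1-\sum_l\sqrt{\pi_{il}\pi_{jl}}\ge\|\pi_i-\pi_j\|_1^2/8$. ∎

For $i\neq j$ let $J_{ij}=\{l:\pi_{il}\pi_{jl}>0\}$ and
$$\varphi_{ij}(s)=1-\sum_{l\in J_{ij}}\pi_{il}^{1-s}\pi_{jl}^s.$$
This function is continuous, concave and nonnegative on $[0,1]$, and $I=\min_{i\ne j}\max_{s\in[0,1]}\varphi_{ij}(s)$.

## 3. The algorithm

### 3.1. Background: What survives corruption

A few added edges can create small dense subgraphs that attract the leading eigenvectors of a graph. In contrast, $b$ changes move the adjacency matrix by at most $2b$ in the norm $\|\cdot\|_\square$. We therefore obtain a coarse partition by fitting a block model in that norm.

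Optimal exponents are usually reached by testing each vertex against a partition computed without its edges. That independence is lost here, because the adversary sees all of $G$. We instead describe the good vertices by a condition on $G$ alone, which makes every sufficiently accurate likelihood test succeed with a margin. A good vertex can then be misclassified only if a constant share of its edges are altered or lead to misclassified vertices. Since small sets span few edges, repeating the test shrinks the second kind of error geometrically.

### 3.2. Description of the algorithm

Both parts of the algorithm use vertex weights $y\in(0,1]^V$. The algorithm $\mathcal A$ takes $y_u=1$ for all $u$; other choices are needed only in section 5.

Given a probability vector $\mu$ on $V$ and a matrix $X$, let $X^\mu=(\mu_uX_{uv}\mu_v)_{u,v}$ and $\|X\|_{p,\mu}=(\sum_{u,v}\mu_u\mu_v|X_{uv}|^p)^{1/p}$.

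**Algorithm 10.** *Input:* $H$, $y$, and optionally $k$. *Output:* a partition of $V$.

1. Put $B_{uv}=y_uH_{uv}y_v$, $\bar B=B/s_B(V,V)$ and $\mu_u=\sum_v\bar B_{uv}$.
2. For each $t\in\{1,1/2,\dots,1/n\}$, find $X_t$ minimizing $\|\bar B-X^\mu\|_{\rm sdp}+t\|X\|_{2,\mu}^2$ over $X\in[0,n]^{V\times V}$, up to an additive error $1/n$.
3. For each $t$ and each $\ell\le n$, apply Fact 8 to the rows of $X_t$, with weights $\mu_u$ and distance $\operatorname{dist}(x,x')=\sum_v\mu_v|x_v-x'_v|$. Replace every row by a nearest selected row, obtaining $X_{t,\ell}$.
4. Compute each $\|\bar B-X_{t,\ell}^\mu\|_{\rm sdp}$ to within $1/n$. Let $f_\ell$ be the least computed value over $t$. Let $\mathcal U^\ell$ be the partition of $V$ into $\ell$ possibly empty classes according to the rows of the corresponding matrix.
5. If $k$ is given, put $\hat k=k$. Otherwise let $\hat k$ be the least $\ell$ with $f_\ell^3\lceil\log_2(2+\bar d)\rceil\le1$, where $\bar d=s_H(V,V)/n$.
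6. Let $(U_1,\dots,U_{\hat k})=\mathcal U^{\hat k}$ and $\hat\pi_{il}=s_B(U_i,U_l)/s_B(U_i,V)$. Continue with Algorithm 11.

**Algorithm 11.** *Input:* $H$, $y$, $(U_1,\dots,U_{\hat k})$ and $\hat\pi$. *Output:* a partition of $V$.

1. Put $\hat h=\min_{i\ne j}\|\hat\pi_i-\hat\pi_j\|_1$ and $\sigma=\frac12\big(\gamma\hat h^2/(256\hat k)\big)^{8/\gamma}$. Compute rationals $c_{il}$ within $1/n$ of $\ln(\hat\pi_{il}+\sigma)$.
2. Repeat the following $\lceil2\log_2n\rceil$ times. Compute $x_l(u)=\sum_{v\in U_l}H_{uv}y_v$ for all $u,l$. Then simultaneously move every $u$ to a class $i$ maximizing $\sum_lc_{il}x_l(u)$.
3. Output the resulting partition.

Ties are broken by index. If some quantity is undefined, the output is the trivial partition.

Step 2 of Algorithm 10 minimizes a convex function over a box. By Fact 7 this function can be evaluated to any precision, so the ellipsoid method [17] applies. Hence both algorithms are deterministic and run in time polynomial in the size of $(H,y)$.

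### 3.3. Proof of Theorem 1

The coarse partition is described by the following deterministic lemma, proved in section 3.4.

**Lemma 12.** *There are constants $c_1,C_1>0$ such that if $\|B-P\|_\square\le\zeta m$ with $1/n\le\zeta\le c_1$, then the following hold.*

1. *$f_k\le C_1\sqrt\zeta$, and $f_\ell\ge c_1$ for all $\ell<k$.*
2. *With a suitable numbering, the set $M_0$ misclassified by $\mathcal U^k$ has $\lambda(M_0)\le C_1\sqrt\zeta\,m$. If $\hat k=k$, then also $|\hat\pi_{il}-\pi_{il}|\le C_1\sqrt\zeta$ for all $i,l$.*

The next lemma, proved in section 3.5, provides the margin. The smoothing by $\sigma$ is what permits zero entries in $\Phi$.

**Lemma 13.** *There are constants $\sigma_0,\rho\in(0,1)$ with the following property. Suppose that $\hat k=k$ and $\max_{i,l}|\hat\pi_{il}-\pi_{il}|\le\sigma_0$. If $\Lambda_i(\xi)\le(1-\gamma/2)I$ and $\|x-\xi\|_1\le8\rho$, then $\sum_lc_{il}x_l>\sum_lc_{jl}x_l$ for all $j\ne i$.*

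Put
$$L=48/\rho,\qquad\nu_u=\lambda_u+L,\qquad\xi_u=\big(e(u,V_l)/\lambda_u\big)_{l\le k}.$$
Let $Y\subseteq V$ be a set that does not depend on $G$. It will be empty for Theorem 1, and will consist of the vertices of very large expected degree for Theorem 2. Call $u$ *good* if
$$\lambda_u\ge L,\qquad\Lambda_{\psi(u)}(\xi_u)\le(1-\gamma/2)I,\qquad e(u,Y)\le\rho\lambda_u.\tag{4}$$
Let $R$ be the set of all other vertices. Taking $\theta=(1,\dots,1)$ in (3) shows that
$$\Lambda_i(\xi)\le1\ \Longrightarrow\ \|\xi\|_1\le e<3.\tag{5}$$
Hence good vertices satisfy $d_u\le3\lambda_u$, as well as $\nu_u\le2\lambda_u$.

All the randomness we need is contained in the following theorem, proved in section 4.

**Theorem 14.** *There are constants $\beta,\tau_0\in(0,1)$ and $C_2$ such that if $\lambda(Y)\le\tau_0m$, then with probability at least $1-\alpha$ the following hold.*

- **P1.** $\|A-P\|_\square\le6\sqrt{nm}$. *In particular, $|d(S)-\lambda(S)|\le6\sqrt{nm}$ for all $S\subseteq V$.*
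- **P2.** *Every set $S$ with $\nu(S)\le\beta m$ spans at most $\rho\,\nu(S)/12$ edges of $G$.*
- **P3.** $\nu(R)\le C_2\big(\mathcal E_\gamma+\sqrt{\mathcal E_\gamma/\alpha}\big)\le2C_2n$.

The last ingredient, proved in section 3.6, says that errors spread little beyond any set $F$ containing $R$ and the directly damaged vertices.

**Lemma 15.** *There is a constant $\zeta_0>0$ with the following property. Suppose that P2 holds, that $\hat k=k$, and that $H$, $y$ and a set $F\supseteq R$ satisfy*

- (a) $\|B-P\|_\square\le\zeta_0m$,
- (b) $\nu(F\setminus Y)\le\beta m/8$,
- (c) $\sum_v|H_{uv}y_v-A_{uv}|\le2\rho\lambda_u+e(u,F\cup Y)$ *for every $u\notin F$.*

*Then the output satisfies $\nu(M\setminus F)\le2\nu(F\setminus Y)$.*

*Proof of Theorem 1.* Take $Y=\emptyset$ and assume P1–P3. Let $H$ be any $(0,b)$-corruption of $G$, and let $\eta>0$ be a small constant.

We begin with part 2. The left side of (1) is at most $n+m\le2m$, so we may assume that $b\le\eta m$. As $B=H$, we have $\|B-P\|_\square\le\zeta m$ for
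$$\zeta=6/\sqrt{\bar\lambda}+2b/m\ge1/n.$$
Let $b_u=\sum_v|H_{uv}-A_{uv}|$ and $F=R\cup\{u:b_u>\rho\lambda_u\}$. Each $u\in F\setminus R$ has $\nu_u\le2b_u/\rho$, and $\sum_ub_u\le2b$. Therefore
$$\nu(F)\le\nu(R)+4b/\rho\le2C_2n+4\eta m/\rho.$$
Thus (a) and (b) hold for small $\eta$ and large $D$, and (c) holds by the choice of $F$. Lemma 15 gives $\nu(M)\le3\nu(F)\le3\nu(R)+12b/\rho$. Now P3 yields (1).

For part 1 it remains to show that $\hat k=k$. Here $\zeta=O(1/\ln\bar w)$, and so $\bar d=\Theta(\bar w)$. By Lemma 12, the quantity tested in step 5 is $O((\ln\bar w)^{-1/2})$ for $\ell=k$ and $\Omega(\ln\bar w)$ for $\ell<k$. For large $D$, step 5 therefore selects $k$. ∎

### 3.4. Proof of Lemma 12

Let $\Gamma_{uv}=\kappa_{\psi(u)\psi(v)}$. The hypothesis implies $\sum_u|s_B(\{u\},V)-\lambda_u|\le\zeta m$, and hence $|s_B(V,V)-m|\le\zeta m$. It follows that
$$\sum_{u,v}|\bar B_{uv}-B_{uv}/m|\le\zeta,\qquad\sum_u|\mu_u-\lambda_u/m|\le2\zeta.\tag{6}$$
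By Fact 9, $p_{uv}/m=\Gamma_{uv}(\lambda_u/m)(\lambda_v/m)$, so $\|P/m-\Gamma^\mu\|_\square\le4\kappa\zeta$. Together with Fact 7, this gives
$$g_0:=\|\bar B-\Gamma^\mu\|_{\rm sdp}=O(\zeta).\tag{7}$$

*Some candidate with $k$ classes fits well.* Take $t=1/\lceil2k\kappa\rceil$, and write $X=X_t$ and $g=\|\bar B-X^\mu\|_{\rm sdp}$. Since $\Gamma$ is feasible in step 2,
$$t\|X\|_{2,\mu}^2-t\|\Gamma\|_{2,\mu}^2\le g_0-g+1/n.$$
Splitting the next sum according to the class of $u$ gives
$$\Big|\sum_{u,v}\Gamma_{uv}(X-\Gamma)^\mu_{uv}\Big|\le k\kappa\,\|X^\mu-\Gamma^\mu\|_\square\le k\kappa(g+g_0).$$
As $2tk\kappa\le1$, we conclude that
$$t\|X-\Gamma\|_{2,\mu}^2=t\|X\|_{2,\mu}^2-t\|\Gamma\|_{2,\mu}^2-2t\sum_{u,v}\Gamma_{uv}(X-\Gamma)^\mu_{uv}\le2g_0+1/n.$$
Hence $\|X-\Gamma\|_{1,\mu}\le\|X-\Gamma\|_{2,\mu}=O(\sqrt\zeta)$.

In each $V_i$ select the vertex whose row in $X$ is closest to its row in $\Gamma$. By the triangle inequality, these $k$ rows have median cost at most $2\|X-\Gamma\|_{1,\mu}$. Fact 8 then gives $\|X_{t,k}-X\|_{1,\mu}=O(\sqrt\zeta)$. Therefore
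$$f_k\le g_0+\|X_{t,k}-\Gamma\|_{1,\mu}+1/n=O(\sqrt\zeta).$$

*A good fit identifies the classes.* Let $\ell\le k$, and let $X'$ be the matrix defining $\mathcal U^\ell=(U_1,\dots,U_\ell)$. By (7),
$$\theta:=\|(X'-\Gamma)^\mu\|_\square\le f_\ell+O(\zeta).$$
For nonempty $U_a$ define $x_a\in\mathbf R^k$ by $x_{al}=\sum_{v\in V_l}\mu_vX'_{uv}$, where $u$ is any vertex of $U_a$. Put $\tilde\pi_{il}=\kappa_{il}\mu(V_l)$. If $c_1$ is small, (6) shows that $\mu(V_i)=\Omega(1)$ and that the vectors $\tilde\pi_i$ are at mutual $\ell_1$-distance at least $h/2$.

Test $(X'-\Gamma)^\mu$ against the indicator of $U_a\cap V_i$ and a sign vector that is constant on each $V_l$. This gives
$$\mu(U_a\cap V_i)\,\|x_a-\tilde\pi_i\|_1\le\theta.$$
Say that a nonempty $U_a$ *represents* $i$ if $\|x_a-\tilde\pi_i\|_1<h/4$. Each $U_a$ represents at most one index. If it does not represent $i$, then $\mu(U_a\cap V_i)\le4\theta/h$.

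Consequently, if $4k\theta/h<\min_i\mu(V_i)$, then every $i$ is represented, which forces $\ell=k$. For small $c_1$ this proves that $f_\ell\ge c_1$ when $\ell<k$.

For $\ell=k$ we have $\theta=O(\sqrt\zeta)$, so the classes can be numbered with $U_i$ representing $i$. Then $\mu(M_0)\le4k^2\theta/h$, and (6) gives $\lambda(M_0)=O(\sqrt\zeta\,m)$. Finally,
$$|s_B(U_i,U_l)-s_P(V_i,V_l)|\le\zeta m+2\lambda(M_0).$$
Since $s_P(V_i,V_l)=\lambda(V_i)\pi_{il}$ and $\lambda(V_i)=\Omega(m)$, we obtain $\hat\pi_{il}=\pi_{il}+O(\sqrt\zeta)$. ∎

### 3.5. Proof of Lemma 13

Let
$$\sigma_0=\min\Big\{\frac{h_0}{4k},\ \frac12\Big(\frac{\gamma h_0^2}{1024k}\Big)^{8/\gamma}\Big\},\qquad\rho=\frac{\gamma h_0^2}{512\ln(2/\sigma_0)}.$$
The hypothesis gives $h/2\le\hat h\le2h$. Hence $\sigma_0\le\sigma\le1/2$, and
$$k(2\sigma)^{\gamma/8}=\gamma\hat h^2/256\le\gamma I/8.$$
The numbers $q_{il}=\hat\pi_{il}+\sigma$ lie in $[\sigma_0,2]$ and satisfy $\pi_{il}\le q_{il}\le\pi_{il}+2\sigma$.

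Fix $j\ne i$. Let $s^*$ maximize $\varphi_{ij}$, and put $s=(1-\gamma/8)s^*+\gamma/8\in[\gamma/8,1]$. By concavity and nonnegativity, $\varphi_{ij}(s)\ge(1-\gamma/8)I$. Since $x\mapsto x^s$ is subadditive,
$$\sum_l\pi_{il}\Big(\frac{q_{jl}}{q_{il}}\Big)^s\le\sum_{l:\pi_{il}>0}\pi_{il}^{1-s}\big(\pi_{jl}^s+(2\sigma)^s\big)\le1-\varphi_{ij}(s)+k(2\sigma)^{\gamma/8}\le1-(1-\gamma/4)I.$$
Let $a_l=\ln(q_{il}/q_{jl})$. Applying (3) with $\theta=-sa$ gives
$$s\langle a,\xi\rangle\ge(1-\gamma/4)I-\Lambda_i(\xi)\ge\gamma I/4,$$
and so $\langle a,\xi\rangle\ge\gamma I/4$. As $|a_l|\le\ln(2/\sigma_0)$, the choice of $\rho$ yields $|\langle a,x-\xi\rangle|\le\gamma h_0^2/64\le\gamma I/8$. Thus $\langle a,x\rangle\ge\gamma I/8$.

By (5), $\|x\|_1=O(1)$. Replacing $a_l$ by $c_{il}-c_{jl}$ therefore changes $\langle a,x\rangle$ by $O(1/n)$, and the result stays positive. ∎

### 3.6. Proof of Lemma 15

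Choose $\zeta_0\le c_1$ with $C_1\sqrt{\zeta_0}\le\min\{\sigma_0,\beta/16\}$. By Lemma 12, the hypothesis of Lemma 13 on $\hat\pi$ holds. Moreover, $\nu(M_0)\le\beta m/16+Ln\le\beta m/8$ for large $D$.

Let $M_t$ be the set misclassified after $t$ rounds of Algorithm 11. Put $S_t=M_t\setminus F$ and $Q_t=S_t\cup(F\setminus Y)$. We claim that
$$\nu(S_t)\le\beta m/8\quad\Longrightarrow\quad\nu(S_{t+1})\le\tfrac12\nu(Q_t).\tag{8}$$

Let $u\in S_{t+1}$. Then $u\notin F$, so $u$ is good. Both $M_t$ and $F\cup Y$ are contained in $Q_t\cup Y$. By (c) and (4), the vector $x(u)$ computed in round $t+1$ satisfies
$$\|x(u)-\lambda_u\xi_u\|_1\le\sum_v|H_{uv}y_v-A_{uv}|+2e(u,M_t)\le5\rho\lambda_u+3e(u,Q_t).$$
Since $u$ is misclassified in this round, Lemma 13, applied to $x(u)/\lambda_u$, shows that the left side exceeds $8\rho\lambda_u$. Thus
$$e(u,Q_t)>\rho\lambda_u\ge\rho\nu_u/2\qquad\text{for all }u\in S_{t+1}.\tag{9}$$

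Suppose that (8) fails, and take an inclusion-minimal $S\subseteq S_{t+1}$ with $\nu(S)>\nu(Q_t)/2$. We have $\nu(Q_t)\le\beta m/4$, and $\max_u\nu_u\le n+L\le\beta m/2$ for large $D$. By minimality, $\nu(S\cup Q_t)\le\beta m$. By (9), the number of edges spanned by $S\cup Q_t$ is at least
$$\frac12\sum_{u\in S}e(u,Q_t)>\frac{\rho\,\nu(S)}4\ge\frac{\rho\,\nu(S\cup Q_t)}{12}.$$
This contradicts P2 and proves (8).

By (b) and induction, $\nu(S_t)\le\beta m/8$ and $\nu(S_t)\le\nu(F\setminus Y)+2^{-t}m$ for all $t$. After the last round, $\nu(M\setminus F)\le\nu(F\setminus Y)+1$. Since $\nu(M\setminus F)$ is either zero or at least $L\ge2$, the lemma follows. ∎

## 4. Proof of Theorem 14

We show that P1 and P2 fail with probability $O(1/n)$, and that P3 fails with probability at most $\alpha/2$.

### 4.1. The cut norm

It suffices to consider $f,g\in\{\pm1\}^V$. Grouped by unordered pairs, $\sum_{u,v}(A_{uv}-p_{uv})f_ug_v$ is a sum of independent centered variables bounded by $2$, with total variance at most $4m$. Put $t=6\sqrt{nm}\le6m$. By Bernstein's inequality, the sum exceeds $t$ with probability at most
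$$\exp\Big(-\frac{t^2}{8m+4t/3}\Big)\le e^{-9n/4}.$$
A union bound over the $4^n$ pairs $(f,g)$ proves P1.

### 4.2. Small sets

Put $a=\rho/12$, so that $aL=4$, and let $\beta=\min\{(a/(e\kappa))^2,1/(2e)\}$. Consider a set $S$ of size $s\ge1$ with $x:=\nu(S)/m\le\beta$. Note that $x\ge Ls/m$.

The expected number of edges in $S$ is at most $\kappa x^2m$. By Fact 6, the probability that there are at least $axm$ of them is at most
$$(e\kappa x/a)^{axm}\le x^{axm/2}\le(Ls/m)^{2s}.$$
The last step uses that $x^x$ decreases on $(0,1/e]$. Since $nL\le m$ for large $D$, property P2 fails with probability at most
$$\sum_{1\le s\le\beta m/L}\Big(\frac{en}s\Big)^s\Big(\frac{Ls}m\Big)^{2s}\le\sum_{1\le s\le\beta m/L}\Big(\frac{eLs}m\Big)^s\le\frac{eL}m\sum_{s\ge1}s\,2^{1-s}=O(1/n).$$

### 4.3. The vertices that are not good

Let $u\in V_i$ with $\lambda_u\ge L$. The variables $T_l=\Lambda(e(u,V_l)\mid\lambda_u\pi_{il})$ are independent, and their sum is $\lambda_u\Lambda_i(\xi_u)$. Integrating the bound $\Pr[T_l\ge t]\le2e^{-t}$ gives $\mathbf E\,e^{(1-\gamma/4)T_l}\le8/\gamma$. By Markov's inequality,
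$$\Pr\big[\Lambda_i(\xi_u)>(1-\gamma/2)I\big]\le(8/\gamma)^k\,e^{-(1-3\gamma/4)I\lambda_u}.$$

Choose $\tau_0\in(0,1)$ with $e\kappa\tau_0/\rho\le e^{-1/\rho}$. Since $\mathbf E\,e(u,Y)\le\kappa\tau_0\lambda_u$, Fact 6 gives $\Pr[e(u,Y)>\rho\lambda_u]\le e^{-\lambda_u}$. As $I\le1$ and $\nu_u^2e^{-\gamma I\lambda_u/4}=O(1)$, we obtain
$$\nu_u^2\Pr[u\in R]=O\big(e^{-(1-\gamma)I\lambda_u}\big).\tag{10}$$
For $\lambda_u<L$, (10) holds trivially, because $L$ is a constant.

Let $W_u=\nu_u\mathbf 1\{u\in R\}$, which depends only on row $u$ of $A$. Put $W_{uv}=\mathbf E[W_u\mid A_{uv}]$. For $u\ne v$, the variables $W_u$ and $W_v$ are independent given $A_{uv}$. Hence
$$\operatorname{Cov}(W_u,W_v)=\operatorname{Cov}(W_{uv},W_{vu})\le\tfrac12\big(\operatorname{Var}W_{uv}+\operatorname{Var}W_{vu}\big).$$
The entries of a row are independent, so Bessel's inequality gives $\sum_v\operatorname{Var}W_{uv}\le\operatorname{Var}W_u$. Therefore $\operatorname{Var}\nu(R)\le2\sum_u\mathbf EW_u^2$.

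By (10), both the mean and the variance of $\nu(R)$ are $O(\mathcal E_\gamma)$. Chebyshev's inequality now gives the first bound in P3 with probability at least $1-\alpha/2$. The second bound holds because $\mathcal E_\gamma\le n$ and $n\ge1/\alpha$. ∎

## 5. Proofs of Theorem 2 and Corollary 3

### 5.1. Limiting the influence of a vertex

The algorithm $\mathcal B$ does not try to identify the corrupted vertices. It chooses $y$ so that no vertex has much influence. Put
$$\deg_y(u)=y_u\sum_{v\ne u}H_{uv}y_v.$$

**Lemma 16.** *Given $H$ and an integer $\Delta\ge1$, one can compute in deterministic polynomial time a vector $y\in(0,1]^V$ such that $\deg_y(u)\le\Delta$ for all $u$, and $\deg_y(u)\ge\Delta/4$ for all $u$ in $N_\Delta:=\{u:y_u<1\}$.*

*Proof.* Start with $y_u=1$ for all $u$. As long as possible, halve some $y_u$ with $\deg_y(u)>\Delta$, or double some $y_u<1$ with $\deg_y(u)<\Delta/4$. Consider the potential
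$$\sum_{u<v}H_{uv}y_uy_v+\frac{3\Delta}8\sum_u\log_2(1/y_u).$$
A halving lowers the first sum by more than $\Delta/2$, and a doubling raises it by less than $\Delta/4$. So each step lowers the potential by at least $\Delta/8$. The potential is nonnegative and starts below $n^2/2$. Hence there are at most $4n^2$ steps, and all numbers have polynomial length. ∎

The average degree of $H$ may be far larger than $\bar\lambda$, so the scale $\Delta$ must also be found robustly.

**Algorithm 17** (the algorithm $\mathcal B$). *Input:* $H,k,K$. *Output:* a partition of $V$.

1. Apply Lemma 16 with $\Delta=1,\dots,n$. Let $\Delta_0$ be the first value with $|N_{\Delta_0}|\le n/K^2$. It exists because $N_n=\emptyset$.
2. Let $y$ be the vector given by Lemma 16 for $\Delta=40K\Delta_0$.
3. Run Algorithm 10 on $(H,y,k)$.

### 5.2. Proof of Theorem 2

Let $\tau=\min\{\tau_0,\zeta_0/3,1/24\}$ and $Y=\{u:\lambda_u>K\bar\lambda\}$. By C6, $\lambda(Y)\le\tau m$, so we may assume P1–P3. From now on implicit constants may depend on $K$. The constants already fixed, including $\tau$, do not.

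The left side of (2) is at most $2m$. We may therefore assume that $z\bar\lambda+b\le\eta m$, where $\eta\le1/(10K^2)$ is a small constant. In particular, $z\le\eta n$.

Let $Z$ be the corrupted set. Given $\Delta$ and the corresponding $y$, define for $u\notin Z$
$$b_u=\sum_{v\notin Z}|H_{uv}-A_{uv}|,\qquad a_u=\sum_{v\in Z}H_{uv}y_v.$$
Then
$$\sum_{u\notin Z}b_u\le2b,\qquad\sum_{u\notin Z}y_ua_u\le\sum_{v\in Z}\deg_y(v)\le\Delta z,\qquad\deg_y(u)\le y_u(d_u+b_u+a_u).\tag{11}$$

*The scale.* Summing the last inequality over $N_\Delta\setminus Z$ and using P1 gives
$$|N_\Delta|\le z+\frac4\Delta\big(d(V)+2b+\Delta z\big)\le5z+\frac{8m}\Delta.$$
This is at most $n/K^2$ once $\Delta\ge16K^2\bar\lambda$. Hence $\Delta_0\le17K^2\bar\lambda$.

Conversely, the set $S=N_{\Delta_0}\cup Z$ has at most $2n/K^2$ elements, so $\lambda(S)\le\lambda(Y)+2m/K\le3\tau m$. Counting the edges outside $S$, we get
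$$\Delta_0n\ge d(V)-2d(S)-2b-n\ge(1-6\tau)m-18\sqrt{nm}-2b-n\ge m/2.$$
From here on $\Delta$ and $y$ are those of step 2. We have shown that
$$20K\bar\lambda\le\Delta\le680K^3\bar\lambda.\tag{12}$$

*The exceptional set.* Let
$$F=R\cup Z\cup\{u\notin Z:\max(a_u,b_u)>\rho\lambda_u\}.$$
If $u\notin F\cup Y$, then (5), (11) and (12) give $\deg_y(u)<5\lambda_u\le\Delta/4$, so $y_u=1$. Thus $Z\cup N_\Delta\subseteq F\cup Y$. For $u\notin F$ it follows that
$$\sum_v|H_{uv}y_v-A_{uv}|\le a_u+b_u+e(u,Z\cup N_\Delta)\le2\rho\lambda_u+e(u,F\cup Y).$$
This is condition (c) of Lemma 15.

Put $\nu_u^*=L+\min\{\lambda_u,K\bar\lambda\}$. Then $\nu_u^*\le\nu_u$, with equality outside $Y$. Consider a good vertex $u\notin Z$ with $b_u\le\rho\lambda_u<a_u$. If $y_u=1$, then $y_ua_u>\rho\lambda_u$. If $y_u<1$, then
$$\Delta/4\le\deg_y(u)\le y_u(4\lambda_u+a_u)\le5y_ua_u/\rho,$$
and so $y_ua_u\ge\rho K\bar\lambda$ by (12). Since $\lambda_u$ and $\bar\lambda$ are at least $L$, in both cases $\nu_u^*\le2y_ua_u/\rho$. A good vertex $u\notin Z$ with $b_u>\rho\lambda_u$ has $\nu_u^*\le2b_u/\rho$. Now (11) and (12) yield
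$$\nu^*(F)\le\nu(R)+2K\bar\lambda z+\frac{4b}\rho+\frac{2\Delta z}\rho\le\nu(R)+O(z\bar\lambda+b).\tag{13}$$
In particular, $\nu(F\setminus Y)=O(n+\eta m)$. This gives (b) for small $\eta$ and large $D$.

*The cut norm.* Treating separately the diagonal, the pairs meeting $Z$, and the remaining pairs, we find
$$\sum_{u,v}|B_{uv}-A_{uv}|\le n+2\Delta z+2b+2d(Z\cup N_\Delta).$$
By P1, $d(Z\cup N_\Delta)\le\tau m+\nu(F\setminus Y)+6\sqrt{nm}$. Hence, for small $\eta$ and large $D$,
$$\|B-P\|_\square\le\big(2\tau+O(\eta+\bar\lambda^{-1/2})\big)m\le\zeta_0m.$$
This is (a).

Lemma 15 now gives $\nu^*(M)\le\nu^*(F)+2\nu(F\setminus Y)\le3\nu^*(F)$. Inequality (2) follows from (13) and P3. ∎

### 5.3. Proof of Corollary 3

Here constants may also depend on $\varepsilon$. By C3 and Fact 9, $\lambda_u=\Omega(\bar\lambda)$ for every $u$. This gives the bound on $\mathcal E_\gamma$. It also turns (1) and (2) into
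$$|M|\le C'(z+b/\bar\lambda)+C'\big(\mathcal E_\gamma+\sqrt{\mathcal E_\gamma/\alpha}\big)/\bar\lambda$$
for a constant $C'$.

If $\mathcal E_\gamma\ge1/\alpha$, the last term is at most $2C'\mathcal E_\gamma/\bar\lambda\le\mathcal E_\gamma$. Otherwise Jensen's inequality gives $ne^{-\bar\lambda}\le\mathcal E_\gamma<1/\alpha$, so $\bar\lambda>\ln(\alpha n)$. The last term is then at most $1/2$ for large $n$. As $|M|$ is an integer, $|M|\le2C'(z+b/\bar\lambda)$ in this case. ∎

## 6. Proofs of the lower bounds

### 6.1. Proof of Theorem 4

Constants may now depend on $\varepsilon$. Fix a pair $i\ne j$ attaining the minimum in the definition of $I$. Let $\theta>0$ be small in terms of $\gamma,\eta,\varepsilon,\delta,\Phi$. Let $T$ consist of the $\lceil\theta n\rceil$ vertices of least expected degree. Then
$$\max_{u\in T}\lambda_u\le2\bar\lambda,\qquad\lambda(T)\le2\theta m,\qquad\sum_{u\in T}e^{-(1+\gamma)I\lambda_u}\ge\theta\,\mathcal E_{-\gamma}.\tag{14}$$

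*A family of close instances.* Choose $\chi(u)\in\{i,j\}$ uniformly and independently for $u\in T$, and put $\chi=\psi$ elsewhere. Let $\hat w_u=\lambda_u/r_{\chi(u)}$ and $\tilde w_u=\hat w_u\,\hat w(V)/w(V)$. The instance with matrix $\Phi$, weights $\tilde w$ and classes given by $\chi$ has edge probabilities
$$\tilde p_{uv}=\kappa_{\chi(u)\chi(v)}\lambda_u\lambda_v/m.$$
These equal $p_{uv}$ for pairs outside $T$. By C2 and (14), they are $O(n^{-\varepsilon})$ for pairs meeting $T$. Since $\sum_l\kappa_{al}\lambda(V_l)/m=1$ for every $a$, all expected degrees change by a factor $1+O(\theta)$. So do the weights of the classes. Thus every such instance is $\eta$-close, and it suffices to bound $\mathbf E|M|$ on average over $\chi$.

Given the output of the algorithm, put $\hat\chi(u)=i$ if the output class of $u$ contains more than half of $V_i\setminus T$, and put $\hat\chi(u)=j$ otherwise. Then
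$$|M|\ge|\{u\in T:\hat\chi(u)\ne\chi(u)\}|.\tag{15}$$
This is clear if $|M|\ge|T|$. Otherwise $|M|<|V_i\setminus T|/2$ by C5. Then $U_i$ contains more than half of $V_i\setminus T$, and so $\hat\chi=\chi$ on $T\setminus M$.

*The exponential term.* Let the adversary do nothing. Consider the vectors $x\in[0,1]^k$ supported on $J_{ij}$. Among them, $(1-s)\Lambda_i(x)+s\Lambda_j(x)$ is minimized at $x_l=\pi_{il}^{1-s}\pi_{jl}^s$, with value $\varphi_{ij}(s)$. The expression is continuous, convex in $x$, and affine in $s$. By the minimax theorem, there is therefore such an $x$ with
$$\max\{\Lambda_i(x),\Lambda_j(x)\}=\max_s\varphi_{ij}(s)=I.$$

Fix $u\in T$ and reveal $\chi$ outside $u$. Only row $u$ of the adjacency matrix carries information about $\chi(u)$. Let $\mathbf P_a$ be its law when $\chi(u)=a\in\{i,j\}$. Under $\mathbf P_a$, the entry at $v\in V_l\setminus T$ has mean $\pi_{al}\lambda_u\lambda_v/\lambda(V_l)$.

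Let $\mathbf Q$ be the product law under which this entry has mean $x_l\lambda_u\lambda_v/\lambda(V_l)$ and all entries in $T$ vanish. It is absolutely continuous with respect to both $\mathbf P_i$ and $\mathbf P_j$. Put $\mathcal L_a=\ln(d\mathbf Q/d\mathbf P_a)$.

All these means are $O(n^{-\varepsilon})$. The relative entropy of Bernoulli laws with small means $q,p$ is $\Lambda(q\mid p)+O(p^2+q^2)$. The entries in $T$ contribute $O(\theta\lambda_u)$ by (14). Summing over $v$ gives
$$\mathbf E_{\mathbf Q}\mathcal L_a\le\lambda_u\big(I+O(\theta+n^{-\varepsilon})\big).$$
Moreover, since nonzero profile entries are $\Omega(1)$,
$$\operatorname{Var}_{\mathbf Q}\mathcal L_a=O\Big(\lambda_u\sum_{l:x_l>0}x_l\big(1+\ln^2(x_l/\pi_{al})\big)\Big)=O(\lambda_u).$$
By C3 and C4, $\lambda_u=\Omega(D)$. For small $\theta$ and large $D$ and $n$, it follows that
$$\mathbf E_{\mathbf Q}\max\{\mathcal L_i,\mathcal L_j\}\le\max_a\mathbf E_{\mathbf Q}\mathcal L_a+O(\sqrt{\lambda_u})\le(1+\gamma)I\lambda_u.$$
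By Jensen's inequality, any guess of $\chi(u)$ is wrong with probability at least
$$\frac12\sum_\omega\min\{\mathbf P_i(\omega),\mathbf P_j(\omega)\}\ge\frac12\,\mathbf E_{\mathbf Q}\,e^{-\max\{\mathcal L_i,\mathcal L_j\}}\ge\frac12e^{-(1+\gamma)I\lambda_u}.$$
With (14) and (15), this gives $\mathbf E|M|\ge\theta\,\mathcal E_{-\gamma}/2$.

*The adversarial terms.* Fix $T'\subseteq T$. The graph obtained by deleting all edges that meet $T'$ is independent of the restriction of $\chi$ to $T'$. On this graph, each $u\in T'$ has $\hat\chi(u)\ne\chi(u)$ with probability $1/2$.

If $|T'|=\min\{|T|,z\}$, the adversary can always make these deletions. Hence $\mathbf E|M|\ge|T'|/2$.

If $|T'|=\min\{|T|,\lfloor b/(12\bar\lambda)\rfloor\}$, the expected number of edges meeting $T'$ is at most $3\bar\lambda|T'|\le b/4$. By Markov's inequality, the adversary can afford the deletions with probability at least $3/4$. Hence $\mathbf E|M|\ge|T'|/4$.

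The best of the three strategies gives the theorem. ∎

### 6.2. Proof of Proposition 5

Suppose that such an algorithm exists. Let $V_1,V_2,V_3$ have size $n/3$ each, let all weights equal a constant $\bar w$, and take $\delta=1/3$. For $t>0$ consider
$$\Phi=\begin{pmatrix}2&1\\1&2\end{pmatrix}\ \text{on }(V_1\cup V_2,V_3),\qquad\Phi_t=\begin{pmatrix}2+t&2&1\\2&2&1\\1&1&2\end{pmatrix}\ \text{on }(V_1,V_2,V_3).$$
For large $n$ both instances satisfy C0, C1 and C5′, and all their expected degrees are at least $\bar w$. Couple the two random graphs so that $G\subseteq G_t$. By Fact 6, with probability $1-o(1)$ the graph $G_t$ is a $(0,tn\bar w)$-corruption of $G$.

Let $C,\eta$ be the constants belonging to $\Phi$, and fix $t=\min\{\eta,1/(20C)\}$. Take $\alpha=1/4$, and choose first $\bar w$ and then $n$ large. Apply (1) to the input $G_t$ twice: as a corruption of $G$, and as an uncorrupted sample of the second model. With positive probability, the same output misclassifies at most $n/10$ vertices with respect to each of the two partitions.

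Some $u\in V_1$ and $v\in V_2$ are then classified correctly in both senses. By the first they lie in the same output class, and by the second they lie in different ones. This is a contradiction. ∎
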